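\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Leb}{\mathcal{L}^d}
\newcommand{\dH}{d_{\mathcal{H},K}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Data resolution in adversarial training]{On the resolution of data needed for geometric accuracy\\ in adversarial training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Morris, Murray and Stinson showed that adversarial training with budget $\eps$ recovers a regular Bayes classifier to Hausdorff distance $O(\eps)$ when the data are within $\infty$-Wasserstein distance $\eta\lesssim\eps^{2+\kappa}$ of the population, for some $\kappa>0$. We determine how far this condition can be relaxed. The sharp condition over all norms is $\eta\lesssim\eps^2/\log(1/\eps)$, so $\kappa$ cannot be set to zero. For the Euclidean norm it is $\eta\lesssim\eps^2$. The exponent $2$ is needed even for an arbitrarily large independent sample whose features are rounded to a grid of mesh $\eta$. If $\eps$ is a multiple of $\eta$ and $\eps^2\ll\eta\ll\eps$, the error is then of order exactly $(\eps\eta)^{1/3}$, for every compactly contained $C^2$ Bayes classifier.
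\end{abstract}
\maketitle

\section{Introduction}

Adversarial training \cite{Madry} asks a classifier to be correct on the whole ball of radius $\eps$ around each data point. For two classes with unnormalized densities $\rho_0,\rho_1$ and an unrestricted hypothesis class, it is the problem
$$\min_{A\subset\R^d}\ \rho_0(A^\eps)+\rho_1((A^c)^\eps),$$
where $A^\eps$ is the $\eps$-neighborhood of $A$ in a norm $\sigma$. Morris, Murray and Stinson \cite{MMS} recently proved that minimizers lie within local Hausdorff distance $O(\sqrt\eps)$ of a non-degenerate Bayes classifier $A_0$ if $\partial A_0$ is Lipschitz, and within $O(\eps)$ if $\partial A_0$ is regular. They obtain the same estimates for a finite sample. The sample enters their proof only through its class proportions and its $\infty$-Wasserstein distance $\eta$ from the population, and they need $\eta\lesssim\eps^{3/2}$ and $\eta\lesssim\eps^{2+\kappa}$ in the two cases. They note that one would hope for $\eta\lesssim\eps$, and trace the loss to an averaging argument \cite[Remark 2.8]{MMS}. This raises the question:
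$$\text{How finely must the data resolve the population for a robust classifier to be accurate?}$$

We answer it with matching upper and lower bounds. For regular $A_0$ and $\eta\le c\eps$, empirical minimizers $\A$ satisfy
\begin{equation}\label{eq:intro}
\eps+\dH(\A,A_0)\ \asymp\ \eps+
\begin{cases}
\sqrt{\eta\log(\eps/\eta)}&\text{in the worst case over norms, densities and data},\\
\sqrt\eta&\text{for the Euclidean norm and the worst data},\\
(\eps\eta)^{1/3}&\text{for the Euclidean norm and data rounded to }\eta\Z^d.
\end{cases}
\end{equation}
In the last line $A_0$ is any compactly contained $C^2$ set and $\eps/\eta$ is an integer. For other ratios the exponents are the same. Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:grid} give the precise statements.

So the exponent $2$ in \cite{MMS} is optimal, and for general norms the factor $\eps^\kappa$ can be weakened to $1/\log(1/\eps)$ but no further. The last line of \eqref{eq:intro} shows that this obstruction does not need maliciously placed data. Rounding alone moves the decision boundary by $O(\eta)$ and the adversary alone moves it by $O(\eps)$, but together they move it by $(\eps\eta)^{1/3}$. To reach accuracy $O(\eps)$, features must be recorded with twice as many digits as it takes to resolve the attack. In contrast, the $O(\sqrt\eps)$ estimate does hold under the hoped-for condition $\eta\le c\eps$.

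We comment briefly on earlier work. The view of adversarial training as perimeter regularization is due to \cite{BGM}, see also \cite{BS}, and the first Hausdorff rates are in \cite{MM}. To our knowledge, \cite[Theorem 2.7]{MMS} is the only previous Hausdorff rate for finite data. Minimax rates for the adversarial excess risk are found in \cite{ZPY}. Displacing every training point slightly is known as clean-label poisoning. Tao et al.\ \cite{Tao21,Tao22} study the risk of adversarial training under it, rather than the position of the decision boundary. It is well known that lattice perimeters of finite range have crystalline limits \cite{CGL,CK} and that a longer range reduces the anisotropy \cite{BK}. The convex hull of the lattice points in a ball is studied in \cite{BL}. Our third rate measures what the facets of this hull do to minimizers when the range and the mesh vanish together.

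\medskip
\noindent\textbf{Outline of the strategy.} Minimality gives an inequality between the two classes in any test region. The homothety of \cite[Lemma 5.1]{MMS} turns it into exponential growth of the mislabeled mass across concentric balls. To obtain the correct logarithm we bound the initial mass from below by the Brunn--Minkowski inequality, as in density estimates for minimal surfaces \cite{Maggi}. For the Euclidean norm we apply Brunn--Minkowski to thin spherical caps, and the logarithm disappears. The worst-case lower bounds come from explicit transport maps between the classes, in the spirit of the duality in \cite{BCM,PJ}. On a grid, the lower bound comes from slicing a cap off the classifier along a lattice plane, and the upper bound from translating a single lattice barrier.

\medskip
\noindent\textbf{Organization.} Section \ref{sec:results} states the results and Section \ref{sec:heur} explains the three rates informally. Section \ref{sec:prelim} collects consequences of minimality. Sections \ref{sec:pert} and \ref{sec:grid} treat arbitrary and rounded data, respectively. A Diophantine lemma is proved in the appendix.

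\medskip
\noindent\textbf{Notation.} Throughout, $d\ge2$ and $\sigma$ is a norm on $\R^d$. Distances, open balls $B(x,r)$, Lipschitz constants and dilations $U^r=\{x:\dist(x,U)<r\}$ refer to $\sigma$. We write $|\cdot|$ for the Euclidean norm and $\#$ for cardinality. Constants $c,C>0$ may change between lines. They may depend on $d$, $\sigma$, the densities and the compact set $K$, but never on $\eps$, $\eta$ or the data.

\section{Main results}\label{sec:results}

Let $\Omega\subset\R^d$ be bounded, open and convex. Let $\rho_0,\rho_1$ be positive densities on $\Omega$ whose masses sum to one, with $\log\rho_i$ Lipschitz with constant $L$. We extend them by zero and use the same letters for the measures. Put
$$g=\log(\rho_0/\rho_1),\qquad A_0=\{x\in\Omega:g(x)<0\},\qquad \sd(x)=\dist(x,A_0)-\dist(x,\Omega\setminus A_0).$$
We assume that $\emptyset\ne A_0\ne\Omega$ and that the densities are \emph{non-degenerate}: for some $c_1>0$,
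\begin{equation}\label{eq:nondeg}
c_1|\sd|\le|g|\le2L|\sd|\quad\text{in }\Omega .
\end{equation}
The second inequality is automatic, and $\sd$ is $1$-Lipschitz on $\Omega$. This is the setting of \cite[Section 2.2]{MMS}, except that for simplicity $\Omega$ is convex and the densities are Lipschitz everywhere.

\begin{definition}[Regularity]\label{def:reg}
We call $A_0$ regular if for each compact $K\subset\Omega$ there is $r_0\in(0,1]$ such that $K^{5r_0}\subset\Omega$ and every $x\in K$ with $|\sd(x)|<r_0$ can be written as $x=y+\sd(x)\xi$, where $\sigma(\xi)=1$ and $\sd(y+r\xi)=r$ for $|r|\le r_0$.
\end{definition}

This is the property through which $\sigma$-regularity is used in \cite{MMS}, see Proposition 5.6 there. For the Euclidean norm it holds when $\partial A_0$ is locally $C^{1,1}$. Accuracy on a compact set $K\subset\Omega$ is measured by
$$\dH(\A,A_0)=\max\Big\{\sup_{x\in\A\cap K}\dist(x,A_0),\ \sup_{x\in A_0\cap K}\dist(x,\A)\Big\}.$$

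By \emph{data} we mean two finitely supported nonnegative measures $\nu_0,\nu_1$. A labeled sample of size $n$ gives data by placing mass $1/n$ at each point. Let $X$ be the union of the two supports. As in \cite{MMS}, a \emph{minimizer} is a set $\A\subset X$ minimizing
$$\mathcal R(\A)=\nu_0(\A^\eps)+\nu_1((X\setminus\A)^\eps).$$

\subsection{Data of a given resolution}

\begin{definition}[Resolution]\label{def:res}
The data have resolution $\eta$ if, for $i=0,1$ and every Borel set $U$,
$$\nu_i(U)\le e^\eta\rho_i(U^\eta)\qquad\text{and}\qquad\rho_i(U)\le e^\eta\nu_i(U^\eta).$$
\end{definition}

If the class proportions are correct to within a small $\eta$ and the normalized classes are within $\infty$-Wasserstein distance $\eta$ of their populations, the data have resolution $C\eta$. This is the event on which the proof in \cite[Section 6]{MMS} takes place. For fixed $\eta$, an independent sample almost surely has resolution $\eta$ for all large $n$, by the law of large numbers on a fine finite partition of $\Omega$.

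\begin{theorem}[Upper bounds]\label{thm:upper}
Let $K\subset\Omega$ be compact. There are $c,C>0$ such that the following holds for $\eps\le c$, $0<\eta\le c\eps$, all data of resolution $\eta$, and every minimizer $\A$.
\begin{enumerate}
\item \emph{(Low regularity).} If $A_0$ has locally Lipschitz boundary in $\Omega$, then $\dH(\A,A_0)\le C\sqrt\eps$.
\item \emph{(High regularity).} If $A_0$ is regular, then $\dH(\A,A_0)\le C\big(\eps+\sqrt{\eta\log(\eps/\eta)}\big)$.
\item \emph{(Euclidean adversary).} If $A_0$ is regular and $\sigma=|\cdot|$, then $\dH(\A,A_0)\le C(\eps+\sqrt\eta)$.
\end{enumerate}
\end{theorem}

We say that \emph{an error $h$ can be forced} if the following holds almost surely for all large $n$. The points of an independent sample of size $n$ can be moved within $\Omega$ by at most $\eta/2$, keeping their labels, so that the new data have resolution $\eta$ and every minimizer satisfies $\dH(\A,A_0)\ge h$.

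\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\eps$ be sufficiently small and $0<\eta\le\eps$.
\begin{enumerate}
\item \emph{(Every regular problem).} For any norm, if $A_0$ is regular and $\partial A_0$ meets the interior of $K$, an error $c\sqrt\eta-C\eps$ can be forced.
\item \emph{(A corner).} Let $\sigma=|\cdot|_\infty$, $\Omega=(-1,1)^d$ and $K=[-\frac12,\frac12]^d$. Let $\rho_1$ be constant and $g(x)=\min\{x_1,x_2\}$. Then an error $\frac14\sqrt{\eta\log(\eps/\eta)}-14\eps$ can be forced.
\end{enumerate}
\end{theorem}

In (2) we have $\sd=g$. The set $A_0$ is regular, and it is $\sigma$-regular in the sense of \cite[Definition 2.2]{MMS}, with the constant normal field $e_1+e_2$.

\begin{remark}[Optimality]
Let $\eta=\eta(\eps)\le c\eps$. By the two theorems, resolution $\eta$ guarantees an error $O(\eps)$ for all norms and all regular problems if and only if $\eta\lesssim\eps^2/\log(1/\eps)$. For the Euclidean norm it does so if and only if $\eta\lesssim\eps^2$.
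\end{remark}

\begin{remark}[Independent samples]
With high probability an independent sample has resolution $C\eta(n)$, where $\eta(n)=(\log n/n)^{1/d}$ for $d\ge3$ and $\eta(n)=(\log n)^{3/4}n^{-1/2}$ for $d=2$; see \cite{GTS} and \cite[Section 6.1]{MMS}. In our setting Theorem \ref{thm:upper} therefore weakens both sample size conditions of \cite[Theorem 2.7]{MMS}. We prove no lower bound for independent samples recorded exactly. For those, Theorem \ref{thm:lower} shows that any further gain must use more than the Wasserstein distance.
\end{remark}

\subsection{Rounded data}

Let $\Lambda=\eta\Z^d$ and $I_x=x+\eta[-\frac12,\frac12)^d$. We say that the data are \emph{rounded at mesh $\eta$} if they are supported in $\Lambda$ and
$$e^{-\eta}\rho_i(I_x)\le\nu_i(\{x\})\le e^\eta\rho_i(I_x)\qquad\text{for }x\in\Lambda,\ i=0,1.$$
Such data have resolution $\sqrt d\,\eta$. Almost surely, rounding the features of an independent sample produces such data for all large $n$.

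\begin{theorem}\label{thm:grid}
Let $\sigma=|\cdot|$ and $\kappa>0$. Suppose that $A_0$ has $C^2$ boundary and that $\overline{A_0}$ lies in the interior of a compact set $K\subset\Omega$. There are $c,C>0$, depending also on $\kappa$, such that for $\eps\le c$, $0<\eta\le c\eps$ and data rounded at mesh $\eta$, every minimizer satisfies
$$c\,(\eta/\eps)^\kappa(\eps\eta)^{1/3}-4\eps\ \le\ \dH(\A,A_0)\ \le\ C\big(\eps+(\eps\eta)^{1/3}\big).$$
If $\eps/\eta$ is an integer, the factor $(\eta/\eps)^\kappa$ can be omitted. The upper bound holds for every regular $A_0$ and every compact $K\subset\Omega$.
\end{theorem}

Thus for $\eta=\eps^\alpha$ with $1<\alpha<2$ the error is $\eps^{(1+\alpha)/3+o(1)}$, however many samples are drawn.

\section{Heuristic argument: three ways to lose accuracy}\label{sec:heur}

Nothing in this section is used in the proofs. Formally, adversarial training minimizes $2\eps\operatorname{Per}(A)+\int_Ag$. Shifting the interface by $h$ costs about $h^2$ per unit area, while moving the data by $\eta$ can discount a chosen interface by about $\eta$ per unit area. This gives $h\approx\sqrt\eta$.

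For the $\ell^\infty$-adversary, all monotone curves cutting across a corner have the same perimeter. Consider attaching the region $\{0<x_1<we^{-\beta x_2},\ x_2>0\}$ to $A_0$, and let $h$ be its largest distance from $A_0$. Each horizontal tail of the region has area $1/\beta$ times its width, so the discount pays for it if $\beta\gtrsim h/\eta$. Surface tension limits the total width to $w\lesssim\eps/h$. The curve meets the diagonal where $h=we^{-\beta h}$, which gives $h^2\approx\eta\log(\eps/\eta)$.

On a grid, the attacks available to a Euclidean adversary span a polytope with facets of radius $a\approx\sqrt{\eps\eta}$. Take a cap of $A_0$ of height $h$ and radius $\sqrt h$, cut parallel to such a facet. The adversary widens each slice of the cap by $a$, at a relative cost $a/\sqrt h$. Labeling the cap correctly has relative benefit $h$. So the cap is given up when $h^{3/2}\lesssim a$, that is, when $h\lesssim(\eps\eta)^{1/3}$.

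\section{Preliminaries on the empirical problem}\label{sec:prelim}

For $Y\subset X$ write $NY=X\cap Y^\eps$ and $N^2Y=N(NY)$. Applying Definition \ref{def:res} to small balls shows that data of resolution $\eta$ satisfy
\begin{equation}\label{eq:net}
\dist(x,\operatorname{spt}\nu_i)\le\eta\qquad\text{for }x\in\Omega,\ i=0,1.
\end{equation}
Given a minimizer $\A$, let
$$P=X\setminus N(X\setminus\A)\qquad\text{and}\qquad Q=X\setminus N\A$$
be the points robustly labeled $1$ and $0$. Each statement about $P$ has a counterpart for $Q$ with the labels exchanged.

\begin{lemma}\label{lem:exchange}
For all $G\subset P$ and $Y\subset X$,
\begin{align}
\nu_0\big(N^2P\setminus N^2(P\setminus G)\big)&\le\nu_1(G),\label{eq:remove}\\
\nu_0(Y\cap N^2P)&\le\nu_1(P\cap N^2Y).\label{eq:exchange}
\end{align}
Moreover $P\subset\A$, and $\A\cap\Omega\subset P^{3\eps}$ if the data have resolution $\eta<\eps$.
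\end{lemma}

\begin{proof}
For $P'\subset X$ let $F(P')=\nu_0(N^2P')+\nu_1(X\setminus P')$. Since $N(X\setminus NP')$ misses $P'$, we have $\mathcal R(NP')\le F(P')$. Since $P\subset NP\subset\A$, we have $\mathcal R(\A)=F(P)+\nu_0(N\A\setminus N^2P)$. Hence $P$ minimizes $F$ and $\nu_0(N\A\setminus N^2P)=0$. The first fact gives \eqref{eq:remove}. For $G=P\cap N^2Y$ the set $N^2(P\setminus G)$ misses $Y$, and \eqref{eq:exchange} follows. Finally, each $x\in\A\cap\Omega$ is within distance less than $\eps$ of an atom of $\nu_0$, by \eqref{eq:net}. That atom lies in $N\A$, hence in $N^2P\subset P^{2\eps}$.
\end{proof}

Let $\eta\le\eps/4$, $t=2\eps-4\eta$ and $T=2\eps+2\eta$. We call an open set $E$ \emph{admissible} in a ball $\B$ if
\begin{equation}\label{eq:adm}
\rho_0(E^t\cap U)\le e^{2\eta}\rho_1(E\cap U^T)\qquad\text{for every Borel set $U$ with }U^{3\eps}\subset\B .
\end{equation}

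\begin{lemma}\label{lem:adm}
Let the data have resolution $\eta\le\eps/4$ and let $\B\subset\Omega$. If a set $P\subset X$ satisfies \eqref{eq:exchange} for all $Y\subset X\cap\B$, then $E=P^\eta$ is admissible in $\B$.
\end{lemma}

\begin{proof}
Let $Y=X\cap U^\eta$. We use the midpoint argument from \cite[Lemma 6.1]{MMS}. If $y\in Y$, $p\in P$ and $\sigma(y-p)<2\eps-2\eta$, then $(y+p)/2\in\Omega$, so \eqref{eq:net} gives a point of $X$ at distance less than $\eps$ from both. Thus $Y\cap P^{2\eps-2\eta}\subset N^2P$, and
\[
\rho_0(E^t\cap U)\le e^\eta\nu_0(Y\cap N^2P)\le e^\eta\nu_1(P\cap U^{2\eps+\eta})\le e^{2\eta}\rho_1(E\cap U^T).\qedhere
\]
\end{proof}

This proof uses only \eqref{eq:exchange} and Definition \ref{def:res}. In particular it applies to constant densities on $\R^d$ and locally finite data.

\begin{lemma}\label{lem:haus}
Suppose that $A_0$ is regular or has locally Lipschitz boundary, and let $K_1\subset\Omega$ be a compact neighborhood of $K$. Let the data have resolution $\eta<\eps\le h$, with $h$ small. If $\sd\le h$ on $P\cap K_1$ and $\sd\ge-h$ on $Q\cap K_1$, then $\dH(\A,A_0)\le Ch$.
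\end{lemma}

\begin{proof}
A point of $\A\cap K$ is within $3\eps$ of $P\cap K_1$, hence within $4h$ of $A_0$. For $x\in A_0\cap K$, either hypothesis on $A_0$ provides a point within $Ch$ of $x$ at which $\sd\le-3h$: move along $\xi$, or along the axis of an interior cone. By \eqref{eq:net} there is $x'\in X\cap K_1$ within $Ch$ of $x$ with $\sd(x')<-h$. Then $x'\notin Q$, so $\dist(x',\A)<\eps$.
\end{proof}

\section{The perturbed problem}\label{sec:pert}

\subsection{Geometric barrier}

The next proposition bounds how far an admissible set can enter a ball in which class $0$ dominates.

\begin{proposition}\label{prop:barrier}
Let $M=16d+2L+7$. There are $c_0,\lambda>0$ depending only on $d$ and $L$ with the following property. Let $\B=B(z,R)$ with $\eps/c_0\le R\le1$, and let $\delta=\eta/\eps\le c_0$. Suppose that on $\B$ the function $\log\rho_1$ is $L$-Lipschitz and $\rho_0\ge e^{M\eps/R}\rho_1$. Then every set $E$ admissible in $\B$ is disjoint from $B(z,R-D)$, where
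$$D=8\eps+(d+1)R\delta\log(1/\delta).$$
If $\sigma=|\cdot|$, one may take $D=3\eps+\lambda R\delta$. In both cases $D\le R/2$.
\end{proposition}

\begin{proof}
Constants here depend only on $d$ and $L$, and $c_0$ is chosen last. In particular $D\le R/2$. Let $w=R\delta$. Multiply both densities by a constant so that $\rho_1(z)=1$; then $e^{-L}\le\rho_1\le e^L$ on $\B$. By the choice of $M$,
\begin{equation}\label{eq:point}
e^{-2\eta}\rho_0(y)\ge e^{(16d+6)\eps/R}\rho_1(x)\qquad\text{for }x,y\in\B\text{ with }\sigma(x-y)\le2\eps.
\end{equation}

\emph{Step 1 (Exponential growth).} We claim that if $R/4\le r\le r'$ and $B(a,r'+3\eps)\subset\B$, then
\begin{equation}\label{eq:exp}
\rho_1(E\cap B(a,r'))\ge e^{(r'-r)/w-1}\rho_1(E\cap B(a,r)).
\end{equation}
The homothety with center $a$ and ratio $1-t/r$ maps $E\cap B(a,r)$ into $E^t\cap B(a,r-t)$. Its Jacobian is at least $e^{-16d\eps/R}$. By \eqref{eq:point}, \eqref{eq:adm} and $T-t=6\eta$,
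$$\rho_1(E\cap B(a,r+6\eta))\ge e^{6\eps/R}\rho_1(E\cap B(a,r)).$$
Iterating $\lfloor(r'-r)/(6\eta)\rfloor$ times gives \eqref{eq:exp}.

\emph{Step 2 (Brunn--Minkowski growth).} Let $G\subset E$ and $Z\subset B(0,t)$ be nonempty open sets. We claim that if $G+Z\subset U$ and $U^{3\eps}\subset\B$, then
\begin{equation}\label{eq:BM}
\rho_1(E\cap U^T)^{1/d}\ge\rho_1(G)^{1/d}+e^{-2L}\Leb(Z)^{1/d}.
\end{equation}
The set $G+Z\subset E^t\cap U$ contains a translate of $G$ by an element of $Z$. Apply \eqref{eq:point} on this translate, and the bound $e^{-2\eta}\rho_0\ge e^{-L}$ on the rest. With \eqref{eq:adm} and the Brunn--Minkowski inequality, this gives
$$\rho_1(E\cap U^T)\ge\rho_1(G)+e^{-L}\sum_{j=1}^d\binom dj\Leb(G)^{1-j/d}\Leb(Z)^{j/d}.$$
Since $\Leb(G)\ge e^{-L}\rho_1(G)$, \eqref{eq:BM} follows.

\emph{Step 3 (General norms).} Suppose that $x_0\in E\cap B(z,R-D)$, with the first value of $D$. Let $s=5\eps+w$ and $u(r)=\rho_1(E\cap B(x_0,r))$. Use \eqref{eq:BM} with $G=E\cap B(x_0,r)$, $Z=B(0,t)$ and $U=B(x_0,r+t)$. As $t\ge\eps$ and $t+T\le4\eps$,
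$$u(r+4\eps)^{1/d}\ge u(r)^{1/d}+c\,\Leb(B(0,\eps))^{1/d}\qquad\text{for }0<r\le s-4\eps.$$
Starting at $r=\eps$ we can iterate at least $s/(10\eps)$ times, so $u(s)\ge c\Leb(B(0,s))\ge c\delta^d\Leb(\B)$. Now apply \eqref{eq:exp} with $a=z$, $r=R-D+s$ and $r'=R-3\eps$. We obtain
$$e^L\Leb(\B)\ge e^{-2}\delta^{-(d+1)}\,c\delta^d\Leb(\B),$$
which is false when $c_0$ is small.

\emph{Step 4 (The Euclidean norm).} By Step 3, $\dist(z,E)\ge R/2$. Suppose that $\dist(z,E)<R-3\eps-\lambda w$, and let $x_0\in\overline E$ be nearest to $z$. Choose the origin so that $x_0=re$ and $z=-re$, with $|e|=1$ and $R/4\le r\le R/2$. For $0<s\le\lambda w$ put
$$G_s=E\cap B(0,r+s),\qquad v(s)=\rho_1(G_s).$$
Then $G_s\neq\emptyset$, $s\le R$, and $B(0,r+s+3\eps)\subset\B$. Every $x\in G_s$ has $|x-z|\ge2r$. Hence $r\le|x|<r+s$ and, by the parallelogram law,
\begin{equation}\label{eq:lens}
|x-x_0|^2=2|x|^2+2r^2-|x-z|^2\le4Rs.
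\end{equation}
Integrating in polar coordinates, we find
\begin{equation}\label{eq:vup}
v(s)\le Cs(Rs)^{(d-1)/2}.
\end{equation}

We show that this bound is attained up to a constant at $s=w$. Consider the cap $Z=\{y\in B(0,t):y\cdot e<-(t-\eta)\}$, which has $\Leb(Z)\ge c\eta(\eps\eta)^{(d-1)/2}$. Let $s\le w$, $x\in G_s$ and $y\in Z$, and put $\omega=x/|x|$ and $q=y+t\omega$. We have $|y+te|^2\le2t\eta$. Also $|\omega-e|\le|x-x_0|/r\le8\sqrt\delta$, by $|x|\ge r$ and \eqref{eq:lens}. Thus $|q|\le18\sqrt{\eps\eta}$. Since $|y|\ge t-\eta$,
$$2t\,q\cdot\omega=|q|^2+t^2-|y|^2\le C\eps\eta.$$
As $x+y=(|x|-t)\omega+q$ and $|x|-t\ge\eps$, we get, for an absolute constant $C_1$,
$$|x+y|\le|x|-t+q\cdot\omega+\frac{|q|^2}{2(|x|-t)}\le|x|-t+C_1\eta.$$
So $G_s+Z\subset U=B(0,r+s-t+C_1\eta)$, and $C_1\eta\le t$ when $c_0$ is small. By \eqref{eq:BM},
$$v(s+(C_1+6)\eta)^{1/d}\ge v(s)^{1/d}+c\Leb(Z)^{1/d}\qquad\text{for }0<s\le w.$$
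Because $w/\eta=R/\eps\ge1/c_0$, we can iterate $cw/\eta$ times within $(0,w]$. This gives
$$v(w)\ge c(w/\eta)^d\,\eta(\eps\eta)^{(d-1)/2}=c\,w(Rw)^{(d-1)/2}.$$
By \eqref{eq:exp}, $v(\lambda w)\ge e^{\lambda-2}v(w)$. With \eqref{eq:vup} this yields $e^\lambda\le C\lambda^{(d+1)/2}$, which is false for large $\lambda$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix a compact neighborhood $K_1\subset\Omega$ of $K$. By Lemma \ref{lem:haus} and the symmetry between the labels, it suffices to bound $s=\sd(p)$ for $p\in P\cap K_1$ with $s>0$. By Lemmas \ref{lem:exchange} and \ref{lem:adm}, $P^\eta$ is admissible in every ball contained in $\Omega$.

Let $R_1=\sqrt{M\eps/c_1}$. If $s\ge2R_1$, then $g\ge c_1R_1=M\eps/R_1$ on $B(p,R_1)$, and Proposition \ref{prop:barrier} gives the contradiction $p\notin P^\eta$. So
\begin{equation}\label{eq:crude}
s\le2R_1\le C\sqrt\eps,
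\end{equation}
which proves (1).

Now let $A_0$ be regular and write $p=y+s\xi$ as in Definition \ref{def:reg} for $K_1$. Let $\gamma=\delta\log(1/\delta)$ in case (2) and $\gamma=\delta$ in case (3). Set
$$R=\min\{r_0/2,\sqrt{\eps/\gamma}\},\qquad\beta=\frac{M\eps}{c_1R},\qquad z=y+(R+\beta)\xi.$$
For small $\eps$ and $\delta$ we have $R\ge2R_1$, so $s\le R$ and $\beta\le R$. On $B(z,R)$ we have $\sd\ge\beta$, hence $g\ge M\eps/R$. Proposition \ref{prop:barrier} gives $R+\beta-s=\sigma(p-z)\ge R-D$. Therefore
\[
s\le\beta+D\le C(\eps/R+R\gamma)\le C(\eps+\sqrt{\eps\gamma}).\qedhere
\]
\end{proof}

\subsection{Lower bounds}

In this subsection $k=\eta/8$ and $b=2\eps+k$. The next lemma says that if class $0$ near $U$ can be matched into class $1$ in $U$ over distances slightly above $2\eps$, then a small perturbation of the sample forces the label $1$ on $U$.

\begin{lemma}\label{lem:force}
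Let $U\subset\Omega$ be open and let $\Phi:\Omega\cap U^b\to U$ be injective and Lipschitz, with
\begin{equation}\label{eq:Phi}
\sigma(\Phi(x)-x)\le b+k\quad\text{for all }x,\qquad\rho_1(\Phi(x))\,|\det D\Phi(x)|\ge e^\eps\rho_0(x)\quad\text{for a.e. }x.
\end{equation}
In an independent sample, move each point $x\in U^{2\eps+k/2}$ with label $0$ straight towards $\Phi(x)$ by the distance $\min\{\eta/2,\sigma(\Phi(x)-x)\}$. Almost surely, for all large $n$, the new data have resolution $\eta$ and every minimizer satisfies $U\subset\A^{2\eps}$.
\end{lemma}

\begin{proof}
Let $\ell$ be a Lipschitz constant of $\Phi$ and let $\tau=k/(\ell+3)$. For large $n$ the original data $\nu_0',\nu_1$ have resolution $\tau$. The new data $\nu_0,\nu_1$ lie in $\Omega$ and have resolution $\tau+\eta/2\le\eta$. A moved point $x$ ends within $2\eps-2k$ of $\Phi(x)$.

Let $Y=X\cap U^\tau$, and let $S$ be the set of original positions of the points with label $0$ that end in $Q\cap N^2Y$. We have $N^2Y\subset U^{2\eps+k/2}$, and points outside this set were not moved. Hence $S\subset U^{2\eps+k/2}$, and $F=\Phi(\Omega\cap S^\tau)\subset U$ is well defined. By \eqref{eq:Phi} and the area formula,
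$$\nu_0(Q\cap N^2Y)=\nu_0'(S)\le e^\tau\rho_0(S^\tau)\le e^{\tau-\eps}\rho_1(F)\le e^{2\tau-\eps}\nu_1(F^\tau).$$
An atom of $\nu_1$ in $F^\tau$ belongs to $Y$ and is within $2\eps-2k+(\ell+1)\tau<2\eps-2\tau$ of a point of $Q$. By \eqref{eq:net} for the original data, another atom of $\nu_1$ lies within $\tau$ of their midpoint. So the first atom belongs to $N^2Q$. Using \eqref{eq:exchange} with the labels exchanged, we get
$$\nu_1(Y\cap N^2Q)\le\nu_0(Q\cap N^2Y)\le e^{2\tau-\eps}\nu_1(Y\cap N^2Q).$$
Since $2\tau<\eps$, we conclude that $\nu_1(Y\cap Q)=0$. Thus every atom of $\nu_1$ in $U^\tau$ lies in $\A^\eps$. For $x\in U$, Definition \ref{def:res} applied to a small ball around $x$ gives such an atom within $2\tau$ of $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(1)]
We may assume $\sqrt\eta\ge C'\eps$ for a large constant $C'$, since otherwise the claim is empty. Take $y\in\partial A_0$ in the interior of $K$, and $\xi,r_0$ as in Definition \ref{def:reg}. Decrease $r_0$ so that $B(y,4r_0)\subset K$. Put $z=y-r_0\xi$ and $r=\sigma(x-z)$, so that $\sd(x)\le r-r_0$.

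Let $\ell=2\sqrt{k/c_1}$, and let $h=c\sqrt\eta$ be small enough that $h\le\ell/2$ and $2Lh\le k/(8\ell)$. For large $C'$ we have $h+b\le\ell$. Let $\chi$ be the continuous function that vanishes outside $(r_0-2\ell,r_0+\ell)$, equals $1$ at $r_0-\ell$, and is affine on the two remaining intervals. Define
$$U=B(z,r_0+h),\qquad\phi(r)=\frac{r_0+h}{r_0+h+b}\,r-k\chi(r),\qquad\Phi(x)=z+\frac{\phi(r)}{r}(x-z).$$
For small $\eps$ the function $\phi$ is increasing, and $\Phi$ is an injective Lipschitz map from $U^b$ to $U$ that moves points by at most $b+k$. Its Jacobian is $J=\phi'(r)(\phi(r)/r)^{d-1}$, and $\phi(r)/r\ge1-C\eps$. By \eqref{eq:nondeg},
\begin{align*}
\log J&\ge-2k/\ell-C\eps,& g&\le-c_1\ell=-4k/\ell&&\text{for }r<r_0-\ell,\\
\log J&\ge k/(4\ell)-C\eps,& g&\le2L(h+b)\le k/(8\ell)+C\eps&&\text{for }r>r_0-\ell.
\end{align*}
As $k/\ell\asymp\sqrt\eta\ge C'\eps$, we have $\log J\ge g+(3L+1)\eps$ almost everywhere. This implies \eqref{eq:Phi}, since $b+k\le3\eps$. The point $y+h\xi/2\in U$ is at distance $h/2$ from $A_0$, so Lemma \ref{lem:force} forces an error $h/2-2\eps$.
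\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(2)]
Let $q>0$ solve $qe^q=\eps/(2k)=4\eps/\eta$, and put
$$h=\sqrt{kq},\qquad\beta=h/k,\qquad w=\eps/(2h).$$
Then $we^{-\beta h}=h$. Since $q\le qe^q\le e^{2q}$, we have $\frac1{16}\eta\log(\eps/\eta)\le h^2\le\eps/2$. The set
$$V=\{v\in\R^2:v_2<0\ \text{ or }\ v_1<we^{-\beta v_2}\}$$
is preserved when either coordinate is decreased, and it contains $(s,s)$ exactly when $s<h$. In particular $\min\{v_1,v_2\}<h$ on $V$.

Use the shifted coordinates $u_j=x_j+11\eps$ for $j=1,2$, and let $U=\{x\in\Omega:(u_1,u_2)\in V\}$. If $x\in\Omega\cap U^b$, then $v=(u_1-b,u_2-b)\in V$ and $v_1,v_2>-1$. Let $\Phi$ replace $(u_1,u_2)$ by $(\psi_1(v_1),\psi_2(v_2))$ and fix the other coordinates, where
$$\psi_1(s)=\begin{cases}(1-3\eps)s&s\le0,\\ e^hs&0\le s\le w,\\ s+(e^h-1)w&s\ge w,\end{cases}
\qquad
\psi_2(s)=\begin{cases}(1-3\eps)s-k&s\le0,\\ s-k&s\ge0.\end{cases}$$
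This map is injective and Lipschitz. We check the other hypotheses of Lemma \ref{lem:force}.

\emph{Displacement.} Since $(e^h-1)w\le\eps$, we have $-k\le\psi_j(s)-s\le3\eps$ for $s>-1$. So each coordinate changes by an amount in $[-b-k,\eps]$.

\emph{Range.} Each coordinate map is increasing. At $x_j=1$ its displacement is at most $\eps-b<0$. At $x_j=-1$ it is at least $3\eps(1-11\eps)-b-k>0$. Hence $\Phi$ takes values in $\Omega$. If $v_2<0$, then $\psi_2(v_2)<0$. If $v_2\ge0$, then $v_1<we^{-\beta v_2}\le w$, so
$$\psi_1(v_1)<we^{h-\beta v_2}=we^{-\beta\psi_2(v_2)}.$$
In both cases $\Phi(x)\in U$.

\emph{Jacobian.} Let $m=\min\{v_1,v_2\}$, so that $g(x)=m+b-11\eps\le m-8\eps$. We always have $\det D\Phi\ge(1-3\eps)^2\ge e^{-7\eps}$. If $m>0$, then $0<v_1<w$ and $\det D\Phi=e^h\ge e^m$. In both cases $\det D\Phi\ge e^{g+\eps}$. As $\rho_1$ is constant, \eqref{eq:Phi} holds.

The point with $u_1=u_2=h-\eps$ and all other coordinates zero lies in $U$ and has $\sd=h-12\eps$. Lemma \ref{lem:force} therefore forces an error $h-14\eps$.
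\end{proof}

\section{The rounded problem}\label{sec:grid}

In this section $\sigma=|\cdot|$, the data are rounded at mesh $\eta\le c\eps$, and
$$S=\Lambda\cap B(0,\eps),\qquad\Sigma=S+S.$$
If $Y\subset\Lambda$ and $Y^{4\eps}\subset\Omega$, then $N^2Y=Y+\Sigma$. Moreover, for $y\in Y$ and $x\in y+\Sigma$, the masses $\nu_i(\{x\})$ are comparable to $\eta^d$, and
\begin{equation}\label{eq:ratio}
\nu_0(\{y\})\ge e^{g(y)-C\eps}\,\nu_1(\{x\}).
\end{equation}

\subsection{Lattice barrier}

We select a barrier by a variational problem, much as Petridis \cite{Pet} selects a subset of minimal growth in his proof of Pl\"unnecke's inequality. Proposition \ref{prop:barrier} then shows that the barrier is nearly round.

\begin{lemma}\label{lem:lattice}
Let $C\eps\le R\le1$ and $\mu=e^{(16d+7)\eps/R}$. There is a set $Y\subset\Lambda\cap B(0,R)$ such that:
\begin{enumerate}
\item there are weights $\pi(x,y)\ge0$ for $x\in Y+\Sigma$ and $y\in Y$, vanishing unless $x-y\in\Sigma$, with $\sum_y\pi(x,y)=1$ and $\sum_x\pi(x,y)\le\mu$;
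\item $B(0,R)\subset Y^{D}$ with $D=C(\eps+R\eta/\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ minimize $\#(Y+\Sigma)-\mu\,\#Y$ among subsets of $\Lambda\cap B(0,R)$. Let $W\subset Y+\Sigma$. As $\Sigma=-\Sigma$, deleting $Y\cap(W+\Sigma)$ from $Y$ deletes all of $W$ from $Y+\Sigma$. So $\#W\le\mu\,\#(Y\cap(W+\Sigma))$. This is Hall's condition, and the max-flow min-cut theorem gives (1).

Let $P^*=\Lambda\setminus(Y+\Sigma)$, so that $P^*+\Sigma$ misses $Y$. For $Z\subset\Lambda\cap B(0,R)$, comparing $Y$ with $Y\cup Z$ gives
$$\mu\,\#\big(Z\cap(P^*+\Sigma)\big)\le\mu\,\#(Z\setminus Y)\le\#\big(P^*\cap(Z+\Sigma)\big).$$
This is \eqref{eq:exchange} for the data that give each site of $\Lambda$ mass $\mu\eta^d$ in class $0$ and $\eta^d$ in class $1$. These data have resolution $\sqrt d\,\eta$ for the constant densities $\mu$ and $1$. By Lemma \ref{lem:adm} and the Euclidean case of Proposition \ref{prop:barrier} with $L=0$, the set $P^*$ misses $B(0,R-D')$ for some $D'\le\min\{R/2,C(\eps+R\eta/\eps)\}$. Every lattice point of this ball is therefore within $2\eps$ of $Y$, and (2) follows.
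\end{proof}

\subsection{Upper bound}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:grid}]
As before, it suffices to bound $s=\sd(p)>0$ for $p\in P\cap K_1$. By \eqref{eq:crude} we may assume $s\le r_0/2$. Write $p=y_0+s\xi$ as in Definition \ref{def:reg}, and put
$$z=y_0+r_0\xi,\qquad e=-\xi,\qquad r=r_0-s,\qquad R=\min\{r_0/4,(\eps^2/\eta)^{1/3}\}.$$
Then $p-z=re$ and $2R\le r$. Take $Y$ from Lemma \ref{lem:lattice} and let $y_*\in Y$ maximize $y\cdot e$, so that $y_*\cdot e\ge R-D$.

For $y\in Y$ let $\beta=(y_*-y)\cdot e\ge0$. Since $|y|<R$, we have $|y-Re|^2\le2R(D+\beta)$, and likewise $|y_*-Re|^2\le2RD$. Hence $|y-y_*|^2\le4R(2D+\beta)$, and
$$|p+y-y_*-z|^2=r^2-2r\beta+|y-y_*|^2\le r^2+8RD.$$
The lattice translate $Y'=Y+p-y_*$ contains $p$. Because $\sd(z)=r_0$, the last display gives $\sd\ge s-8RD/r_0$ on $Y'$.

Suppose that $s\ge C(RD+\eps/R)$ with $C$ large. By \eqref{eq:nondeg} and \eqref{eq:ratio}, $\nu_0(\{y\})\ge e^\eps\mu\,\nu_1(\{x\})$ whenever $y\in Y'$ and $x\in y+\Sigma$. Using the translated weights $\pi$ and then \eqref{eq:exchange},
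$$\nu_1(P\cap N^2Y')=\sum_{x\in P\cap N^2Y'}\ \sum_{y\in Y'\cap N^2P}\pi(x,y)\,\nu_1(\{x\})\le e^{-\eps}\nu_0(Y'\cap N^2P)\le e^{-\eps}\nu_1(P\cap N^2Y').$$
This is impossible, since $p\in P\cap Y'$ has positive $\nu_1$-mass. Therefore
\[
s\le C(R\eps+R^2\eta/\eps+\eps/R)\le C\big(\eps+(\eps\eta)^{1/3}\big).\qedhere
\]
\end{proof}

\subsection{Lower bound}

Assume the hypotheses of Theorem \ref{thm:grid}. Call a unit vector $e$ \emph{curved} if $A_0$ lies in a ball whose boundary touches $\partial A_0$ at a point $x_e$ with outer normal $e$. Equivalently, for some $C_e>0$,
\begin{equation}\label{eq:curved}
|x-x_e|^2\le C_e\,(x_e-x)\cdot e\qquad\text{for all }x\in A_0.
\end{equation}
Write $\langle s\rangle=s+1-\lceil s\rceil\in(0,1]$. This is the fractional part of $s$, except that it equals $1$ at integers.

\begin{proposition}\label{prop:slice}
Let $v\in\Z^d$ be primitive with $e=v/|v|$ curved, and let $\theta=\langle|v|\eps/\eta\rangle$. There are $c,C>0$, depending also on $v$, such that if $\eps\le c$ and $\theta\ge C\eta/\eps$, then every minimizer satisfies
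$$\dH(\A,A_0)\ge c(\theta\eps\eta)^{1/3}-4\eps.$$
\end{proposition}

\begin{proof}
\emph{Step 1 (A facet).} The lattice $\Lambda$ lies on the hyperplanes $\{x\cdot e=j\eta/|v|\}$, $j\in\Z$. Since $v$ is primitive, every point of each hyperplane is within $C_v\eta$ of a lattice point on that hyperplane. The highest hyperplane meeting the open ball $B(0,\eps)$ has height $m=\eps-\theta\eta/|v|\ge0$. It meets the ball in a disc of radius $a\le\eps$, where
$$a^2=\eps^2-m^2\ge\theta\eps\eta/|v|.$$
By the hypothesis on $\theta$ we have $a\ge4C_v\eta$. Choosing lattice points near two opposite points at distance $a/2$ from the center of the disc, we obtain
$$f,f'\in S\quad\text{with}\quad f\cdot e=f'\cdot e=m=\max_{y\in S}y\cdot e\quad\text{and}\quad|f-f'|\ge a/2.$$

\emph{Step 2 (The cap).} Let $h=\dH(\A,A_0)+4\eps$. We may assume that $h$ is smaller than a fixed constant, as otherwise the claim is clear. Put
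$$G=\{p\in P\cap K:(p-x_e)\cdot e\ge-h\}.$$
There is a point of $\A$ within $h-4\eps$ of $x_e$, and by Lemma \ref{lem:exchange} a point of $P$ within $3\eps$ of that one. So $G\ne\emptyset$. Each $p\in G\subset\A\cap K$ is within $h$ of some $x\in A_0$, and then $(x_e-x)\cdot e\le2h$. By \eqref{eq:curved}, $G\subset B(x_e,\ell)$ with $\ell=C\sqrt h\ge a$. In particular $G^{6\eps}\subset K$. Also $p+he\notin A_0$ for $p\in G$, so $g(p)\ge-2Lh$. By \eqref{eq:ratio},
\begin{equation}\label{eq:shift}
\nu_0(G+2f')\ge(1-Ch)\,\nu_1(G).
\end{equation}

\emph{Step 3 (Removing the cap).} A point $y\in(G+2f)\cup(G+2f')$ lies in $N^2P$ and satisfies $(y-x_e)\cdot e\ge2m-h$. If $p\in P$ and $y\in N^2\{p\}$, then $p\in G^{4\eps}\subset K$ and $(y-p)\cdot e\le2m$, so $p\in G$. Thus $y\notin N^2(P\setminus G)$, and \eqref{eq:remove} and \eqref{eq:shift} give
$$\nu_0\big((G+2f)\setminus(G+2f')\big)\le Ch\,\nu_1(G).$$
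With $q=2(f-f')$, it follows that $\#((G+q)\setminus G)\le Ch\,\#G$. Each coset of $\Z q$ contains at most $1+2\ell/a\le3\ell/a$ points of $G$, and each coset meeting $G$ contains a point of $(G+q)\setminus G$. Hence $a/(3\ell)\le Ch$. This gives $h^3\ge ca^2\ge c\,\theta\eps\eta$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:grid}]
We first show that the curved vectors contain an open subset of the sphere. Let $\mathbf n$ be the outer normal of $A_0$, and let $x_0\in\partial A_0$ be farthest from the origin. Fix $R>|x_0|$ and put $z(x)=x-R\mathbf n(x)$. On $\partial A_0$, the function $|\cdot-z(x_0)|^2$ has its unique maximum at $x_0$, with negative definite Hessian. So for $x\in\partial A_0$ near $x_0$, the function $|\cdot-z(x)|^2$ is strictly concave in a fixed convex chart around $x_0$ and attains its maximum over $\partial A_0$ there. As $x$ is a critical point, it is the maximum, and $\mathbf n(x)$ is curved. The principal curvatures at $x_0$ are at least $1/|x_0|$, so $\mathbf n$ is a local diffeomorphism there. This gives the open set.

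Rational points are dense in the sphere, so there is a primitive $v$ with $v/|v|$ curved and $|v|\in\Z$. If $\eps/\eta$ is an integer, then $\theta=1$ for this $v$, and Proposition \ref{prop:slice} gives the claim.

For general ratios we may assume $\kappa\le1/6$. Lemma \ref{lem:dioph} provides finitely many primitive vectors with curved directions such that, for every ratio, one of them has $\theta\ge c(\eta/\eps)^{3\kappa}$. This exceeds $C\eta/\eps$ when $\eta/\eps$ is small, and Proposition \ref{prop:slice} applies again.
\end{proof}

\appendix
\section{Diophantine inequality}

Write $\|s\|$ for the distance from $s$ to $\Z$, so that $\|s\|\le\langle s\rangle$. We use two classical theorems. Square roots of distinct square-free positive integers are linearly independent over $\mathbb Q$ \cite{Bes}. If $\alpha_1,\dots,\alpha_m$ are real algebraic numbers with $1,\alpha_1,\dots,\alpha_m$ linearly independent over $\mathbb Q$, and $\tau>0$, then $q^{1+\tau}\prod_j\|q\alpha_j\|<1$ for only finitely many positive integers $q$ \cite{Sch}.

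\begin{lemma}\label{lem:dioph}
For every $\kappa>0$, every nonempty open cone in $\R^d$ contains primitive vectors $v_0,\dots,v_m\in\Z^d$ such that, for some $c>0$,
$$\max_j\big\langle|v_j|H\big\rangle\ge cH^{-\kappa}\qquad\text{for all real }H\ge1.$$
\end{lemma}

\begin{proof}
Let $p\equiv1\pmod4$ be prime and write $p=a^2+b^2$. The cone contains arbitrarily large balls, hence a vector $v\in(a,b,0,\dots,0)+p^2\Z^d$. Then $|v|^2\equiv p\pmod{p^2}$, so $p$ divides the square-free part of $|v|^2$. Dividing $v$ by an integer to make it primitive does not change that part. So infinitely many square-free parts occur among primitive vectors in the cone.

Choose $m\ge2/\kappa$ and such vectors $v_0,\dots,v_m$ with distinct square-free parts. The numbers $1$ and $\alpha_j=|v_j|/|v_0|$, $1\le j\le m$, are linearly independent over $\mathbb Q$. Schmidt's theorem with $\tau=1$ gives $\max_j\|q\alpha_j\|\ge cq^{-2/m}$ for all integers $q\ge1$. Let $\theta=\max_j\langle|v_j|H\rangle$ and let $q$ be an integer nearest to $|v_0|H$. Then $|q-|v_0|H|\le\theta$, so $\|q\alpha_j\|\le(1+\alpha_j)\theta$. Hence $\theta\ge cH^{-2/m}\ge cH^{-\kappa}$.
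\end{proof}

\end{document}
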